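# Optimal programs without nested information: continuous costs on compact sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several participants with a common cost take decisions in finitely many stages. Each has an increasing sequence of σ-algebras, fixed in advance, and no relation between these sequences is assumed. For a compact metric space of decisions, we determine all classes of continuous real costs for which the minimum is attained whatever the information may be. They are exactly the classes that are convex with respect to some symmetric, nonanticipative, possibly random midpoint. They are also exactly the classes for which prices on information never leave a duality gap. For finitely many decisions and finitely many rational costs, the value of a finite problem is computable in polynomial time for these classes, and computing it is NP-hard for all others.

**1.1.** Fix positive integers $n,T$ and a compact metric space $X$. The elements of $Y=X^T$ are called *paths*. On a probability space $(\Omega,\mathfrak F,P)$ we are given σ-algebras $\mathfrak F_{i1}\subset\dots\subset\mathfrak F_{iT}\subset\mathfrak F$ for each $i=1,\dots,n$, and a real function $\varphi$ on $Y^n\times\Omega$. Our subject is the following problem.

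(I) Minimize
$$\Phi(\xi)=E\varphi(\xi_1(\omega),\dots,\xi_n(\omega),\omega)$$
over all random paths $\xi_1,\dots,\xi_n$ such that the $t$th coordinate of $\xi_i$ is $\mathfrak F_{it}$-measurable.

The $n$ participants form a team in the sense of Radner [14], and their decisions do not affect their observations. When $T=1$, we have $n$ arbitrary σ-algebras.

There are two classical reasons for the minimum to be attained. One is convexity of $\varphi$, which works for any information by weak compactness. The other is nesting: for $n=1$, Evstigneev [3] extended the results of Rockafellar and Wets [15] by showing that convexity is not needed. When both are absent, the minimum need not be attained. Later existence theorems therefore impose independence or absolute continuity conditions on the observations (see [5], [16], [17], [20]).

We leave the information unrestricted and ask how much convexity is really needed. For continuous costs we give a complete answer, and show that existence, duality and, in the finite case, computational tractability have the same boundary.

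The closest earlier results concern finite problems with $T=1$. There our condition is known as the existence of a binary symmetric fractional polymorphism. Kolmogorov, Thapper and Živný [10] proved that it is equivalent to exactness of the basic linear programming relaxation, and Thapper and Živný [18] that its failure implies NP-hardness. Attainment is not an issue in finite problems. What is new here is the equivalence with attainment, together with the passage to compact $X$, several stages and general $\Omega$. Failures of measurable coordination are known for Bayesian games [6]. Other links between constraint satisfaction and measurability or choice appear in [7], [19].

Sufficiency is proved by measurable selection in a space of random measures. Necessity is proved by comparing two problems with the same value function, one built on a rigid group action and the other on a mixing one.

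**1.2.** A tuple $\xi$ admitted in (I) is a *program*. It is *optimal* if $\Phi(\xi)$ equals the value $V=\inf\Phi$. For a compact metric space $K$, let $\mathcal P(K)$ be the space of probability measures on $K$ with the weak topology. An *integrand* on $K$ is a real function $\psi(x,\omega)$, continuous in $x$ and measurable in $\omega$, with $E\max_x|\psi|<\infty$.

ASSUMPTIONS. Throughout, (A) $\varphi$ is an integrand on $Y^n$, and (B) $\mathcal K$ is a nonempty set of continuous real functions on $Y^n$.

We call (I) a *$\mathcal K$-problem* if $\varphi(\cdot,\omega)\in\mathcal K$ for all $\omega$. The probability space and the σ-algebras may vary from one $\mathcal K$-problem to another.

For a path $x$, write $x^t$ for its first $t$ coordinates. For $\mu\in\mathcal P(Y)$, write $\mu^t$ for the corresponding marginal. A $Y$-valued function of paths or of measures on $Y$ is *nonanticipative* if, for each $t$, its first $t$ coordinates depend only on these truncations of its arguments.

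A *price system* is a function $p(x,\omega)=\sum_{i,t}p_{it}(x_i^t,\omega)$, where $p_{it}$ is an integrand on $X^t$ and $E(p_{it}(y,\cdot)\mid\mathfrak F_{it})=0$ for every $y$. Put
$$V_*=\sup_p E\min_{x\in Y^n}\,[\varphi(x,\omega)+p(x,\omega)].\tag{1}$$
A *relaxed program* is a measurable map $\nu:\Omega\to\mathcal P(Y^n)$, with marginals $\nu_1,\dots,\nu_n$, such that each $\nu_i^t$ has an $\mathfrak F_{it}$-measurable version. Its cost is $E\int\varphi\,d\nu$. By Lemma 2 below, the least such cost exists and equals $V_*$. In particular, $V_*\le V$.

We say that $\mathcal K$ *has a midpoint* if, for every finite $A\subset X$, there is a random tuple of symmetric nonanticipative maps $m_1,\dots,m_n:A^T\times A^T\to Y$ such that
$$E\,c\big(m_1(x_1,y_1),\dots,m_n(x_n,y_n)\big)\le\tfrac12c(x)+\tfrac12c(y)\tag{2}$$
for all $c\in\mathcal K$ and $x,y\in(A^T)^n$.

We say that $\mathcal K$ *has a barycenter* if there are Borel maps $b_i:[0,1]\times\mathcal P(Y)\to Y$, nonanticipative in the second argument, such that
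$$\int_0^1c\big(b_1(r,\mu_1),\dots,b_n(r,\mu_n)\big)\,dr\le\int c\,d\gamma\tag{3}$$
for all $c\in\mathcal K$ and all $\gamma\in\mathcal P(Y^n)$, where $\mu_1,\dots,\mu_n$ are the marginals of $\gamma$.

Our principal results are the next two theorems.

THEOREM 1. *The following conditions are equivalent:*

(a) *every $\mathcal K$-problem has an optimal program;*

(b) *$V=V_*$ in every $\mathcal K$-problem;*

(c) *$\mathcal K$ has a midpoint;*

(d) *$\mathcal K$ has a barycenter.*

A class with these properties will be called *solvable*.

THEOREM 2. *Consider a $\mathcal K$-problem with $\mathcal K$ solvable. A program $\xi$ is optimal if and only if*
$$\inf_pE\big[(\varphi+p)(\xi)-\min_x(\varphi+p)(x)\big]=0.\tag{4}$$
*If $\nu$ is a relaxed program of least cost and $b$ is a barycenter, then $\xi_i=b_i(r,\nu_i)$ defines an optimal program for almost every $r$.*

For $n=1$, the class of all continuous functions has a barycenter (Lemma 1). The Bellman functions $\varphi_t,\psi_t$ of [3] then give the prices $\varphi_t-\psi_{t+1}$, and pointwise minimization of $\varphi+p$ is the criterion of [3]. For general $n$, inequality (2) holds for convex costs, with the usual midpoint. It also holds for costs that are submodular with respect to any lattice structure on $X$: one fair coin decides whether all participants take meets or all take joins. For chains, the resulting relaxation is the one studied by Bach [1].

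In three natural cases the answer is explicit.

THEOREM 3. *Let $n\ge2$.*

(a) *Let $X\subset\mathbb R^d$ be convex, and let $\mathcal K$ contain the squares of all affine functions. Then $\mathcal K$ is solvable if and only if all its members are convex.*

(b) *Let $T=1$, and let $\mathcal K$ contain every continuous function of a single $x_i$. Then $\mathcal K$ is solvable if and only if there are continuous $h_1,\dots,h_n:X\to\mathbb R$ such that*
$$c(x,x')+c(y,y')-c(x,y')-c(y,x')\le0\tag{5}$$
*whenever $c\in\mathcal K$, $i\ne j$, $h_i(x)\le h_i(y)$ and $h_j(x')\le h_j(y')$. Here the $i$th and $j$th arguments are displayed, and the others have any fixed values.*

(c) *Let $T=1$, $X=[-1,1]$ and $\mathcal K=\{x^\top Qx+\ell\cdot x:\ell\in\mathbb R^n\}$, with $Q$ symmetric. Join distinct $i,j$ when $Q_{ij}\neq0$. Then $\mathcal K$ is solvable if and only if, on each connected component, either $Q$ is positive semidefinite or there are signs $\epsilon_i$ with $\epsilon_i\epsilon_jQ_{ij}\le0$ for $i\ne j$.*

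By (a), adding even one nonconvex function to the convex costs destroys the existence theorem. For finite $X$, the description of classes with a midpoint in (b) goes back to [10], [11].

THEOREM 4. *Let $X$ and $\mathcal K$ be finite, and let the costs be rational. Consider the task of computing $V$ for a given $\mathcal K$-problem with finite $\Omega$ and rational probabilities. It can be done in polynomial time if $\mathcal K$ is solvable, and it is NP-hard otherwise.*

Unlike [3], we do not treat semicontinuous costs or the value $+\infty$, and some such restriction is necessary. Take $X=\{0,1\}$, $T=1$, and the two $\{0,\infty\}$-valued costs expressing $x_1=x_2$ and $x_1\neq x_2$. This class satisfies condition (a) of Theorem 1 trivially, but not (c).

**2.1.** This section collects the auxiliary facts. We use three standard results.

*Compactness* (see [2]). Let $K$ be a compact metric space. Consider the measurable maps $\nu$ from a probability space to $\mathcal P(K)$, modulo null sets. They form a compact convex set in the topology generated by the functionals $E\int\psi\,d\nu$, where $\psi$ is an integrand. This set is metrizable if the probability space is standard.

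*Selection* [8, Theorem 18.18]. A Borel subset of a product of two Polish spaces whose sections are nonempty and compact has a Borel selector.

*Minimax* [4]. Let $f$ be a real function on the product of a compact convex set and a convex set. If $f$ is affine in each variable and continuous in the first, then $\min\sup f=\sup\min f$.

LEMMA 1. *There is a Borel map $q:[0,1]\times\mathcal P(Y)\to Y$, nonanticipative in the second argument, such that $q(\cdot,\mu)$ has law $\mu$ for every $\mu$.*

PROOF. Take refining finite partitions generating the Borel sets of $X^{t-1}$. Condition the last coordinate under $\mu^t$ on the cell containing $x^{t-1}$, and pass to the limit, using a fixed measure where this is undefined. By martingale convergence, this gives the conditional law of the $t$th coordinate as a Borel function of $(\mu^t,x^{t-1})$.

Split $r$ into $T$ independent uniform variables. Draw the coordinates successively by the quantile transformation, after a Borel embedding of $X$ in $[0,1]$. ∎

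The $t$th coordinate of a Borel nonanticipative map is a Borel function of $\mu^t$, since $\mu^t$ can be extended to $Y$ by constant coordinates. For $q$, we denote this function by $q_t(r,\mu^t)$.

**2.2.** Two consequences of the minimax theorem are needed.

LEMMA 2. *The minimum cost over relaxed programs is attained and equals $V_*$. Moreover, $E\int p\,d\nu=0$ for every relaxed program $\nu$ and every price system $p$.*

PROOF. The equality $E\int p_{it}\,d\nu_i^t=0$ is clear when $\nu_i^t$ is $\mathfrak F_{it}$-measurable and takes finitely many values, each of finite support. Pointwise approximation and dominated convergence give it for all relaxed programs.

Conversely, suppose that a measurable $\nu$ annihilates all price systems. Take $p_{it}=u(x_i^t)(g-E(g\mid\mathfrak F_{it}))$, with $u$ continuous and $g$ bounded. We find that $\int u\,d\nu_i^t$ equals its conditional expectation given $\mathfrak F_{it}$. Using a countable dense set of functions $u$, we see that $\nu$ is a relaxed program.

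Apply the minimax theorem to $E\int(\varphi+p)\,d\nu$, where $\nu$ ranges over all measurable maps. The supremum over $p$ is the cost of $\nu$ if $\nu$ is a relaxed program, and $+\infty$ otherwise. The minimum over $\nu$ is $E\min_x(\varphi+p)$, by measurable selection. ∎

LEMMA 3. *Let $\{f_\alpha\}$ be continuous functions on a compact metric space. If every finite convex combination of them has minimum at most $0$, then some probability measure $\lambda$ satisfies $\int f_\alpha\,d\lambda\le0$ for all $\alpha$.*

PROOF. Apply the minimax theorem to $\int f\,d\lambda$, with $f$ in the convex hull of the family. ∎

**2.3.** Fix $k\ge2$ and a continuous function $c$ on $Y^n$. For $\mu=(\mu_1,\dots,\mu_n)\in\mathcal P(Y)^n$, put
$$\hat c(\mu)=\min\Big\{\int c\,d\gamma:\gamma\text{ has marginals }\mu_1,\dots,\mu_n\Big\},\qquad \bar c(\mu)=\int c\,d(\mu_1\otimes\dots\otimes\mu_n).$$
Let $x(1),\dots,x(k)$ be independent with law $\mu_1\otimes\dots\otimes\mu_n$, and let $\alpha=k^{-1}\sum_l c(x(l))$. Let $\alpha_i$ be the same average after the $i$th components $x_i(1),\dots,x_i(k)$ have been shifted cyclically by one place. Both averages have mean $\bar c(\mu)$. Put
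$$\Delta_c(\mu)=\sum_iE|\alpha-\alpha_i|.$$

LEMMA 4. *The functions $\hat c,\bar c,\Delta_c$ are continuous. If $\Delta_c(\mu)=0$, then $\hat c(\mu)=\bar c(\mu)$.*

PROOF. Continuity of $\bar c$ and $\Delta_c$ is clear. If $\mu_i'$ is close to $\mu_i$, some Markov kernel carries $\mu_i$ to $\mu_i'$ with small mean displacement. Applying these kernels to the components of $\gamma$ gives a measure with marginals $\mu_i'$. Its cost is close to that of $\gamma$, by uniform continuity of $c$. The argument is symmetric in $\mu$ and $\mu'$, so $\hat c$ is continuous.

Suppose that $\Delta_c(\mu)=0$. By continuity, $\alpha=\alpha_i$ whenever all $x(l)$ lie in $B=\prod_i\operatorname{supp}\mu_i$. Taking $x(1)=x$ and $x(2)=\dots=x(k)=y$, we get
$$c(x)-c(y_i,x_{-i})=c(x_i,y_{-i})-c(y)\qquad(x,y\in B).$$
Thus the effect of changing one component does not depend on the others. On $B$, therefore, $c$ is a sum of functions of single components. Every $\gamma$ with marginals $\mu_i$ is carried by $B$, so all of them have the same cost. ∎

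**3.1.** We turn to the proofs of the theorems, beginning with the passage from midpoints to barycenters.

For $S\subset\mathcal P(Y)$, let $N(S)$ be the set of nonanticipative maps $S\to Y$. If $S$ is at most countable, $N(S)$ is compact and metrizable. For $z\in N(S)^n$ and $s\in S^n$, write $z(s)=(z_1(s_1),\dots,z_n(s_n))$.

THEOREM 5. *Let $k\ge2$. Suppose that for every finite $A\subset X$ there is a random tuple $m$ of nonanticipative maps $m_i:(A^T)^k\to Y$, invariant under cyclic shifts of the arguments, such that*
$$E\,c\big(m(x(1),\dots,x(k))\big)\le\frac1k\sum_lc(x(l))\tag{6}$$
*for all $c\in\mathcal K$ and $x(l)\in(A^T)^n$. Here $m_i$ acts on the $i$th components. Then $\mathcal K$ has a barycenter.*

PROOF. *Step 1: finite problems.* (For finite $X$ and $T=1$, compare [9], [10].) Let $S\subset\mathcal P(Y)$ be finite. For finitely many indices $e$, let $c_e\in\mathcal K$, $s_e\in S^n$ and $a_e>0$ be given. We claim that
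$$\min_{z\in N(S)^n}\sum_ea_ec_e(z(s_e))\le\sum_ea_e\hat c_e(s_e).\tag{7}$$

Let $R$ be the compact set of tuples $\rho$ of maps $\rho_i:S\to\mathcal P(Y)$ such that $\rho_i(s)^t$ depends only on $s^t$. Define
$$\hat F(\rho)=\sum_ea_e\hat c_e(\rho(s_e)),\qquad\bar F(\rho)=\sum_ea_e\bar c_e(\rho(s_e)),\qquad\Delta(\rho)=\sum_ea_e\Delta_{c_e}(\rho(s_e)).$$
The right side of (7) is $\hat F(\rho^0)$, where $\rho_i^0(s)=s$. The left side is at most $\bar F(\rho)$ for every $\rho\in R$: take $z_i(s)=q(r_i,\rho_i(s))$ with independent uniform $r_i$, and average.

Suppose that all $\rho_i(s)$ are carried by $A^T$, with $A$ finite. Such $\rho$ are dense in $R$, since we may apply to every coordinate a finite-valued Borel map close to the identity. Let $\rho_i'(s)$ be the image of $\rho_i(s)^{\otimes k}$ under $m_i$. Then $\rho'$ is a random element of $R$.

If $\gamma$ has marginals $\rho(s_e)$, the image of $\gamma^{\otimes k}$ under $m$ has marginals $\rho'(s_e)$. Hence (6) gives
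$$E\hat F(\rho')\le\hat F(\rho).$$
If $\gamma$ is the product measure, so is its image. Shifting the $i$th components cyclically does not change the left side of (6). That side is therefore at most
$$\min(\alpha,\alpha_i)=\tfrac12(\alpha+\alpha_i)-\tfrac12|\alpha-\alpha_i|.$$
Integrating and averaging over $i$, we obtain
$$E\bar F(\rho')\le\bar F(\rho)-\Delta(\rho)/2n.$$

For $\varepsilon>0$, let $\rho^*$ minimize $\hat F+\varepsilon\bar F$ on $R$. The two inequalities yield
$$(\hat F+\varepsilon\bar F)(\rho^*)\le(\hat F+\varepsilon\bar F)(\rho)-\varepsilon\Delta(\rho)/2n$$
for a dense set of $\rho$. Letting $\rho\to\rho^*$, we get $\Delta(\rho^*)=0$. By Lemma 4, $\hat F(\rho^*)=\bar F(\rho^*)$, and so
$$(1+\varepsilon)\bar F(\rho^*)\le\hat F(\rho^0)+\varepsilon\bar F(\rho^0).$$
Letting $\varepsilon\to0$ proves (7).

*Step 2: countably many measures.* There are finite-valued Borel maps $\pi_j:\mathcal P(Y)\to\mathcal P(Y)$ such that $\pi_j\mu\to\mu$ and $(\pi_j\mu)^t$ depends only on $\mu^t$. To construct them, first move each coordinate to a finite $1/j$-net $A_j\subset X$ by a fixed Borel rule. Then round the successive conditional laws to a finite $1/j$-net of $\mathcal P(A_j)$ in total variation, again by a fixed Borel rule. Where a conditional law is undefined, use a fixed one.

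Let $D$ be the union of the ranges of the $\pi_j$, and put $Z=N(D)^n$. A nonanticipative map on a subset of $D$ extends to $D$: give each coordinate a fixed value on the truncations that do not occur in the subset. By (7) and Lemma 3, there is $\lambda\in\mathcal P(Z)$ with
$$\int c(z(s))\,\lambda(dz)\le\hat c(s)\qquad(c\in\mathcal K,\ s\in D^n).\tag{8}$$

*Step 3: all measures.* Let $\mathcal R_t$ be the compact metrizable space of measurable maps $(Z,\lambda)\to\mathcal P(X^t)$ described in 2.1. Let $\beta_{ij}(\mu)\in\mathcal R_T$ be the map $z\mapsto\delta_{z_i(\pi_j\mu)}$. Its truncation in $\mathcal R_t$ is a Borel function of $\mu^t$.

Denote by $C_{it}(\mu^t)$ the set of limit points of these truncations as $j\to\infty$. These sets are nonempty and compact, and their graph is Borel. By compactness, truncation maps $C_{i,t+1}(\mu^{t+1})$ onto $C_{it}(\mu^t)$. Apply the selection theorem for $t=1,\dots,T$, each time choosing a point above the preceding choice. We obtain a Borel map $\kappa_i:\mathcal P(Y)\to\mathcal R_T$ such that $\kappa_i(\mu)$ is a limit point of $\beta_{ij}(\mu)$ and its truncation $\kappa_i(\mu)^t$ depends only on $\mu^t$.

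The functional
$$\Lambda(\kappa_1,\dots,\kappa_n)=\int\bar c(\kappa_1(z),\dots,\kappa_n(z))\,\lambda(dz)$$
is continuous in each variable separately. It need not be jointly continuous. However, (8) gives
$$\Lambda\big(\beta_{1j_1}(\mu_1),\dots,\beta_{nj_n}(\mu_n)\big)\le\hat c(\pi_{j_1}\mu_1,\dots,\pi_{j_n}\mu_n)$$
for *all* $j_1,\dots,j_n$. We may therefore let these indices tend to infinity one at a time, along suitable subsequences. Since $\hat c$ is continuous,
$$\Lambda(\kappa_1(\mu_1),\dots,\kappa_n(\mu_n))\le\hat c(\mu_1,\dots,\mu_n).\tag{9}$$

Representatives of the elements $\kappa\in\mathcal R_t$ can be chosen so that $\kappa(z)$ is jointly Borel in $(\kappa,z)$. Indeed, as in Lemma 1, take the limit of the $\lambda$-averages of $\kappa$ over the cells of generating partitions of $Z$.

Give $(z,r_1,\dots,r_n)$ the product of $\lambda$ and Lebesgue measure, and realize this law as a Borel image of a uniform $r\in[0,1]$. Define the $t$th coordinate of $b_i(r,\mu)$ to be
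$$q_t\big(r_i,\ \kappa_i(\mu)^t(z)\big).$$
Then $b_i$ is Borel and nonanticipative. For fixed $\mu_1,\dots,\mu_n$, the paths $b_i(r,\mu_i)$ are conditionally independent given $z$, with laws $\kappa_i(\mu_i)(z)$. Thus (9) implies (3). ∎

**3.2.** PROOF OF THEOREM 1. Theorem 5 with $k=2$ shows that (c) implies (d).

Assume (d). Given a $\mathcal K$-problem, take a relaxed program $\nu$ of cost $V_*$ and put $\xi_i^{(r)}=b_i(r,\nu_i)$. We compute the $t$th coordinate from an $\mathfrak F_{it}$-measurable version of $\nu_i^t$, so that $\xi^{(r)}$ is a program. By (3) and Fubini's theorem,
$$V\le\int_0^1\Phi(\xi^{(r)})\,dr\le E\int\varphi\,d\nu=V_*\le V.\tag{10}$$
Hence $V=V_*$, and $\xi^{(r)}$ is optimal for almost every $r$. This proves (a) and (b).

Suppose now that (c) fails for a finite set $A$. We show that both (b) and (a) fail. Put
$$S=\{\tfrac12\delta_x+\tfrac12\delta_y:x,y\in A^T\}.$$
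The symmetric nonanticipative maps on $A^T\times A^T$ are just the elements of $N(S)$. By Lemma 3, there are finitely many $c_e\in\mathcal K$, points $x_e,y_e\in(A^T)^n$ and weights $a_e>0$ of sum 1 such that
$$V_0:=\min_{z\in N(S)^n}\sum_ea_ec_e(z(s_e))\ >\ V_1:=\sum_ea_e\frac{c_e(x_e)+c_e(y_e)}2,\tag{11}$$
where $s_{ei}=\frac12\delta_{x_{ei}}+\frac12\delta_{y_{ei}}$.

Let $\Omega$ be the set of indices $e$, with probabilities $a_e$ and costs $c_e$, and let $\mathfrak F_{it}$ be generated by $s_{ei}^t$. This problem has value $V_0$. The relaxed program $\frac12\delta_{x_e}+\frac12\delta_{y_e}$ costs $V_1$. So (b) fails.

It remains to turn this gap into a problem with no optimal program.

*Two families of problems.* Let $G$ be the group of 0–1 sequences with finitely many ones, under addition modulo 2. Let $u_1,u_2,\dots$ be its standard generators. We use two measure-preserving actions of $G$:

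- on $\Theta=\{0,1\}^{\mathbb N}$, with the fair coin measure, by addition;
- on $\Theta'=[0,1]^G$, with product Lebesgue measure, by shifts.

On either space, a *rule* is a tuple $z$ of Borel functions $z_i(s,\theta)\in Y$, nonanticipative in $s\in S$. For $g\in G^n$, put
$$M_{e,g}(z)=\int c_e\big(z_1(s_{e1},g_1\theta),\dots,z_n(s_{en},g_n\theta)\big)\,d\theta.$$
For a summable real family $w=(w_{e,g})$, put
$$v(w)=\inf_z\sum_{e,g}w_{e,g}M_{e,g}(z).\tag{12}$$
The function $v$ is concave. It is Lipschitz in the $\ell^1$ norm, with constant $L=\max_e\|c_e\|_\infty$.

If $w\ge0$ and $w\ne0$, then (12) is a $\mathcal K$-problem up to a positive factor. Indeed, let $\omega=(e,g,\theta)$, where $(e,g)$ has probabilities proportional to $w$ and is independent of $\theta$. The cost is $c_e$, and $\mathfrak F_{it}$ is generated by $(s_{ei}^t,g_i\theta)$. The programs are exactly those given by rules.

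*The function $v$ is the same for both actions.* By continuity, it suffices to consider $w$ supported on those $g$ that lie in $H^n$, where $H$ is generated by $u_1,\dots,u_l$. In each space there is a Borel set $B$ whose translates by $H$ form a partition, up to a null set. In $\Theta$, require the first $l$ coordinates to vanish. In $\Theta'$, require $\theta(0)<\theta(h)$ for all nonzero $h\in H$.

Writing the integral as an integral over $B$ of a sum over $H$, we get
$$v(w)=\min\frac1{|H|}\sum_{h\in H}\sum_{e,g}w_{e,g}\,c_e\big(\zeta_1(s_{e1},g_1+h),\dots,\zeta_n(s_{en},g_n+h)\big),$$
where the minimum is over all tables with $\zeta_i(\cdot,h)\in N(S)$. Indeed, each $\theta\in B$ gives a table $\zeta_i(s,h)=z_i(s,h\theta)$, and one best table may be used for all $\theta\in B$. The formula does not involve the action.

*Choice of weights.* Order $A$ linearly. Let $s(0)\le s(1)$ be the atoms of $s\in S$ in lexicographic order, repeated if they coincide. Both are nonanticipative functions of $s$. Choose $\epsilon_{ei}\in\{0,1\}$ so that $x_{ei}=s_{ei}(\epsilon_{ei})$ and $y_{ei}=s_{ei}(1-\epsilon_{ei})$.

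Let $w^0$ give mass $a_e$ to the pair $\big(e,(\epsilon_{e1}u_1,\dots,\epsilon_{en}u_1)\big)$. The rule $z_i(s,\theta)=s(\theta_1)$ on $\Theta$ shows that $v(w^0)\le V_1$.

Take $\varepsilon>0$ with $2L\varepsilon<V_0-V_1$. Enumerate the pairs $(e,g)$ by $j=1,2,\dots$, and add to the $j$th coordinate of $w^0$ an independent uniform variable on $[0,\varepsilon2^{-j}]$. A concave function of one variable is differentiable outside a countable set. By Fubini's theorem, we can therefore fix $w\ge w^0$, with $\|w-w^0\|_1\le\varepsilon$, at which all partial derivatives of $v$ exist. (This use of differentiability to make minimizing statistics unique is familiar from Mañé [13].)

Suppose that for this $w$ there are optimal rules $z$ on $\Theta$ and $z'$ on $\Theta'$. The linear function with coefficients $M_{e,g}(z)$ lies above $v$ and touches it at $w$. The same holds for $z'$. Consequently,
$$M_{e,g}(z)=\frac{\partial v}{\partial w_{e,g}}(w)=M_{e,g}(z')\qquad\text{for all }e,g.\tag{13}$$

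*The contradiction.* Fix $e$ and $g$, and put $g_i(l)=g_i+u_{ln+i}$. Every rule can be approximated in measure by functions of finitely many coordinates of $\theta$. On $\Theta$, such functions are unchanged by $u_{ln+i}$ for large $l$. On $\Theta'$, their translates by $g_1(l),\dots,g_n(l)$ are independent for large $l$. Since the actions preserve measure and $c_e$ is uniformly continuous, it follows that
$$M_{e,g(l)}(z)\to M_{e,g}(z),$$
$$M_{e,g(l)}(z')\to I_e:=E\,c_e\big(z_1'(s_{e1},\theta^{(1)}),\dots,z_n'(s_{en},\theta^{(n)})\big),$$
where the $\theta^{(i)}$ are independent points of $\Theta'$. By (13), $M_{e,g}(z)=I_e$ for every $g$.

Each $z_i'(\cdot,\theta^{(i)})$ belongs to $N(S)$, so $\sum_ea_eI_e\ge V_0$. Hence
$$V_0\le\sum_{e,g}w^0_{e,g}M_{e,g}(z)\le v(w)+L\varepsilon\le v(w^0)+2L\varepsilon<V_0.$$
This is impossible. At least one of the two problems has no optimal program, and (a) fails. ∎

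PROOF OF THEOREM 2. By Lemma 2, $Ep(\xi)=0$ for every program. The left side of (4) is therefore $\Phi(\xi)-V_*$, which equals $\Phi(\xi)-V$ by Theorem 1. The second assertion follows from (10). ∎

**3.3.** PROOF OF THEOREM 3. In each case, sufficiency follows by exhibiting a midpoint.

In (a), use the arithmetic mean. In (b), refine the ordering by $h_i$ to a linear order. Inequality (5) then makes every $c$ submodular on the product of these chains, so we may take minima or maxima according to one fair coin. In (c), use means on the semidefinite components. On the other components, use minima or maxima for the orders given by $\epsilon_ix_i$.

For necessity, let $b$ be a barycenter. We regard $b_i(\mu)=b_i(\cdot,\mu)$ as a random variable on $[0,1]$.

(a) By (3), an affine function that vanishes on the support of $\gamma$ vanishes almost surely at $(b_1(\mu_1),\dots,b_n(\mu_n))$. Let $s=\frac12\delta_x+\frac12\delta_y$ with $x,y\in Y$, and let $i\ne j$. Two components with law $s$ can be coupled so that they are equal, and also so that their sum is $x+y$. Hence, almost surely,
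$$b_i(s)=b_j(s),\qquad b_i(s)+b_j(s)=x+y.$$
Thus $b_i(s)=(x+y)/2$. By (3), every $c\in\mathcal K$ is midpoint convex, and so convex.

(b) Applying (3) to the functions $\pm u(x_i)$ shows that $b_i(\mu)$ has law $\mu$. For $x\ne y$, let $B_i(x,y)$ be the event $b_i(\frac12\delta_x+\frac12\delta_y)=y$, taken modulo null sets. It has probability $\frac12$, and its complement is $B_i(y,x)$.

If the left side of (5) is negative, then
$$B_i(x,y)=B_j(x',y').\tag{14}$$
Indeed, $\frac12\delta_{(x,x')}+\frac12\delta_{(y,y')}$ is then the unique cheapest measure with its marginals. By (3), it must be the joint law of the two barycenters.

Let $\mathcal G_i$ consist of the nonconstant functions $g=c(\cdot,x')-c(\cdot,y')$ of the $i$th argument, for all choices of $c$, $j\neq i$, $x'$, $y'$ and the remaining arguments. This set is closed under change of sign. By (14), the event $B_i(x,y)$ is the same for all pairs with $g(x)<g(y)$. Call it $B(g)$.

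Any two nonconstant functions separate some common pair of points. So the events $B(g)$, $g\in\mathcal G_i$, coincide up to complementation. In each complementary pair of events that arises, declare one event *positive*, making the same choice for all $i$. Let $\mathcal G_i^+$ consist of those $g\in\mathcal G_i$ for which $B(g)$ is positive. No two of its members order a pair of points in strictly opposite ways.

Take a dense sequence $g_l$ in $\mathcal G_i^+$, and put
$$h_i=\sum_l2^{-l}g_l/(1+\|g_l\|_\infty).$$
If $\mathcal G_i$ is empty, put $h_i=0$. Whenever a member of $\mathcal G_i$ separates $x,y$ and $h_i(x)\le h_i(y)$, the event $B_i(x,y)$ is positive.

If (5) were violated, $\mathcal G_i$ would separate $x,y$ and $\mathcal G_j$ would separate $x',y'$. Both $B_i(x,y)$ and $B_j(x',y')$ would then be positive. But (14), with $x'$ and $y'$ interchanged, makes them complementary. This contradiction proves (b).

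(c) Since $\ell$ is arbitrary, (3) implies that $b_i(\mu)$ has the same mean as $\mu$. In particular, $b_i(\delta_1)=1$ almost surely. Put $Z_i(\sigma)=b_i(\frac12\delta_\sigma+\frac12\delta_{-\sigma})$, an element of $L^2[0,1]$ with mean zero.

Let $J$ be a set of indices and $y\in[-1,1]^J$. Apply (3) to the law of the vector that equals $\pm y$ on $J$, with a fair sign, and equals 1 elsewhere. We get
$$\sum_{i,j\in J}Q_{ij}\langle Z_i(|y_i|),Z_j(|y_j|)\rangle\le\sum_{i,j\in J}Q_{ij}y_iy_j.\tag{15}$$
Call $\sigma\in(0,1]$ *admissible* for $i$ if $Q_{ii}>0$ or $\sigma=1$. Then $\|Z_i(\sigma)\|\le\sigma$, by (15) with $J=\{i\}$ or by $|Z_i|\le1$. Call an admissible pair $(i,\sigma)$ *tight* if equality holds.

Let $(i,\sigma)$ be tight and let $j$ be adjacent to $i$. Let $\tau$ be admissible for $j$, with $Q_{jj}\tau\le|Q_{ij}|\sigma$. The function $f(\beta)=Q_{jj}\beta^2-2|Q_{ij}|\sigma\beta$ is strictly decreasing on $[0,\tau]$. By the Cauchy–Schwarz inequality and (15),
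$$f(\|Z_j(\tau)\|)\le Q_{jj}\|Z_j(\tau)\|^2+2Q_{ij}\langle Z_i(\sigma),Z_j(\tau)\rangle\le f(\tau).$$
Hence equality holds throughout, and
$$Z_j(\tau)/\tau=-\operatorname{sgn}(Q_{ij})\,Z_i(\sigma)/\sigma.\tag{16}$$
Thus $Z_j(\tau)/\tau$ is one fixed unit vector $e_j$, for all small $\tau$ if $Q_{jj}>0$, and for $\tau=1$ otherwise. Repeating (16) defines $e_j$ on the whole component and gives $e_j=-\operatorname{sgn}(Q_{ij})e_i$ along every edge. All these vectors agree up to sign, and their signs are the required $\epsilon_i$.

It remains to find a tight pair in a component with at least two vertices on which $Q$ is not positive semidefinite.

Suppose first that $Q_{ii}\le0$ for some $i$ in the component. Take a neighbor $j$ and an admissible $\tau$ with $Q_{jj}\tau\le|Q_{ij}|$. Define $f$ as above, with $\sigma=1$. Since $\|Z_i(1)\|\le1$, inequality (15) gives
$$Q_{ii}+f(\|Z_j(\tau)\|)\le Q_{ii}+f(\tau).$$
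So $(j,\tau)$ is tight.

Suppose now that all diagonal entries in the component are positive. Let $J$ be a minimal subset on which $Q$ is not positive semidefinite, and fix $i\in J$. For small $\delta>0$, the matrix $Q'=Q_J+\delta I$ is not positive semidefinite, but it is positive definite on $J\setminus\{i\}$. Inequality (15) also holds for $Q'$, because $\|Z_j(|y_j|)\|\le|y_j|$.

The minimum $\kappa$ of $y^\top Q'y$ subject to $y_i=1$ is negative and is attained at some $y^*$. Moreover, $y^\top Q'y\ge\kappa y_i^2$ for all $y$. Using $y=\sigma y^*$ in (15), with $\sigma>0$ small, we find that $\kappa\|Z_i(\sigma)\|^2\le\kappa\sigma^2$. So $(i,\sigma)$ is tight. ∎

PROOF OF THEOREM 4. If $\mathcal K$ is solvable, then $V$ is the least cost of a relaxed program. As $X,n,T$ are fixed, this is a linear program of polynomial size.

For the other case we use a theorem of Kozik and Ochremiak [12] (see also [9]). Let $\Gamma$ be a finite set of functions on powers of a finite set $D$, with values in $\mathbb Q\cup\{+\infty\}$. Consider the task of minimizing a given sum of members of $\Gamma$, applied to tuples of variables. This task is NP-hard unless, for some $k\ge2$, there is a random cyclically invariant operation $D^k\to D$ which, applied componentwise, satisfies (6) for all members of $\Gamma$.

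Let $D$ be the disjoint union of copies $D_{it}$ of $X^t$, for $i\le n$ and $t\le T$. Let $\Gamma$ contain two kinds of functions:

- each $c\in\mathcal K$, regarded as a function on $D_{1T}\times\dots\times D_{nT}$ and extended by $+\infty$;
- for each $i$ and $t<T$, the binary function equal to 0 on the graph of the truncation $D_{i,t+1}\to D_{it}$ and to $+\infty$ elsewhere.

A random operation as above would almost surely preserve each $D_{it}$ and commute with truncations. Its restrictions to the sets $D_{iT}$ would satisfy the hypothesis of Theorem 5. Thus, if $\mathcal K$ is not solvable, the task for $\Gamma$ is NP-hard.

That task reduces to ours in polynomial time. Each term assigns a type $(i,t)$ to its variables. If some variable receives two types, the minimum is infinite. Otherwise, call the second variable of each binary term a parent of the first. Repeatedly identify the parents of any one variable, since they must take equal values. Then supply new parents wherever a variable of level $t>1$ has none.

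The result is a forest. An assignment of finite cost amounts to a free choice of the last coordinate at each vertex. Let $\Omega$ be the set of terms of the first kind, with equal probabilities, and let $\mathfrak F_{it}$ be generated by the level-$t$ ancestor of the $i$th variable of the term. The required minimum is $|\Omega|\,V$, or 0 if there are no such terms. ∎
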